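# Classification of Causal Denoising Models with Convex, Translation-Invariant, Mean-Preserving Finite-Stencil Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational denoising model is *causal* if denoising with parameter $s$ and then with parameter $t$ gives the same result as denoising once with $s+t$. Yip and Park proved that one-dimensional total variation (TV) denoising is causal, and based their parameter marching method on this fact. We find all causal models for scalar data on periodic grids of any dimension, within the following class. The fitting term is the squared $\ell^2$ distance. The regularizer sums an arbitrary finite convex function over the translates of a fixed finite stencil, and is unchanged by adding a constant to the image. (1) A nontrivial model in this class is causal on arbitrarily large grids if and only if its regularizer is, up to a constant, $\sum_z|(a*u)(z)-b|$ for a single zero-sum filter $a$ whose autocorrelation is nonpositive away from the origin. (2) Such a filter is supported on a line. Hence every causal model in the class processes parallel lines of pixels independently. (3) If the denoiser also preserves order and commutes with contrast reversal, the model is one-dimensional TV along one lattice vector.

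## 1. Introduction.

### 1.1. Causal Denoising Models.

For a convex function $J:\mathbb R^n\to\mathbb R$ and $\lambda\ge0$, let

$$T_\lambda f=\arg\min_u\ \tfrac12\|u-f\|^2+\lambda J(u).$$

We call $J$ *causal* if $T_{s+t}=T_t\circ T_s$ for all $s,t\ge0$. This is the semigroup axiom of scale space theory [1]. It allows one to solve the problem for all $\lambda$ in one pass, with each solution serving as the data for the next.

Yip and Park [13] proved that the Rudin–Osher–Fatemi model [10] is causal for one-dimensional discrete signals; see also Steidl et al. [11]. They proposed to extend parameter marching to improved versions of TV and to other regularization problems.

Several sufficient conditions have been found since. For $J(u)=\|Au\|_1$, diagonal dominance of $AA^T$ makes the solution path monotone [12] and equal to the gradient flow [5]. Bungert, Burger, Chambolle and Novaga [4] gave a geometric sufficient condition for absolutely one-homogeneous $J$. Causal models for vector fields appear in [3, 4]. González-Sanz, Nutz and Riveros Valdevenito [6] characterized a related monotonicity property of a given polytope by a condition on all of its faces. On the negative side, TV denoising and the TV flow can differ in the plane and on graphs [7, 8].

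These results leave open whether some other discretization, filter bank or convex local penalty gives a causal model for images. We answer this for the following class.

Let $B\subset\mathbb Z^d$ be a finite stencil. For $x:\mathbb Z^d\to\mathbb R$, the *window* of $x$ at $z$ is the vector $x_z=(x(z+i))_{i\in B}$. Let $\varphi:\mathbb R^B\to\mathbb R$ be convex, with

$$\varphi(\xi+t\mathbf 1)=\varphi(\xi)\qquad(t\in\mathbb R).\tag{1.1}$$

Put $Q_N=\{0,\dots,N-1\}^d$. Let $X_N$ be the space of functions that are $N$-periodic in each coordinate, with the inner product of $\mathbb R^{Q_N}$. The regularizer is

$$J_N(u)=\sum_{z\in Q_N}\varphi(u_z),\qquad u\in X_N.\tag{1.2}$$

Condition (1.1) makes $T_\lambda$ preserve the mean. We also consider the free-boundary version $J_N^{\square}$ on $\mathbb R^{Q_N}$, where the sum runs over the windows contained in $Q_N$.

The class contains finite-difference isotropic, anisotropic and upwind TV, Huber and higher-order penalties, and all finite banks of zero-sum filters with convex potentials. No homogeneity, symmetry, smoothness or growth condition is imposed on $\varphi$.

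### 1.2. Objectives.

Let $\mathcal F$ be the space of finitely supported real functions on $\mathbb Z^d$. We regard $\mathbb R^B$ as a subspace of $\mathcal F$. Write $(\tau_kq)(i)=q(i-k)$ and $\langle x,q\rangle=\sum_ix(i)q(i)$. A nonzero $a\in\mathcal F$ is a *Markov filter* if

$$\sum_ia(i)=0\qquad\text{and}\qquad\langle a,\tau_ka\rangle\le0\quad\text{for all }k\ne0.$$

**Theorem 1.1.** *Let $d\ge1$, let $B\subset\mathbb Z^d$ be finite, and let $\varphi:\mathbb R^B\to\mathbb R$ be convex and satisfy (1.1). The following are equivalent.*

*(i) $J_N$ is causal for infinitely many $N$.*

*(ii) $J_N$ is causal for every $N$.*

*(iii) Either $\varphi$ is affine, or*

$$\varphi(\xi)=\ell(\xi)+\sum_kc_k\,|\langle\xi,\tau_ka\rangle-b|.\tag{1.3}$$

*Here $\ell$ is affine, $a$ is a Markov filter, $b\in\mathbb R$, and the weights $c_k\ge0$ sum to $1$ and vanish unless $\tau_ka\in\mathbb R^B$.*

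*Statement (iii) also holds if $J_N^\square$ is causal for infinitely many $N$.*

If $\varphi$ is affine, then $J_N$ is constant and $T_\lambda$ is the identity. In case (1.3),

$$J_N(u)=\text{const}+\sum_{z\in Q_N}|\langle u,\tau_za\rangle-b|.\tag{1.4}$$

The implication (iii)⇒(ii) is essentially the known diagonal dominance criterion. The new part is its converse.

**1.2.1. Dimension.** Every Markov filter is supported on a line (Lemma 3.1). So no choice of stencil or convex potential gives a causal model (1.2) that couples pixels in two independent directions.

**1.2.2. Uniqueness of TV.** Among the models (1.4), order preservation forces $a$ to be a difference of two pixels, and contrast symmetry forces $b=0$ (Corollary 6.3). The causality found in [13] thus characterizes one-dimensional TV among the nontrivial models (1.2) with these two properties.

**1.2.3. Method.** A linear ramp is left unchanged by denoising. The filters that become active first when a ramp is perturbed turn out to be Markov filters with a common direction. We then insert a distant monotone edge and vary its position and sign. This shows that every finitely supported image splits into an increasing and a decreasing part, with no change in total cost. An identity between Laurent polynomials finally identifies the regularizer.

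In §2 we collect general consequences of causality. The direction is constructed in §3 and the splitting in §4. Theorem 1.1 is proved in §5. Consequences and examples are in §6, and open questions in §7.

## 2. Dynamics of Causal Models.

### 2.1. Velocities and Critical $\lambda$'s.

Let $\partial^0J(x)$ denote the element of least norm in $\partial J(x)$. We use the standard facts [2] that $T_t$ is nonexpansive, that $\|x-T_tx\|\le t\|\partial^0J(x)\|$, and that $(x-T_tx)/t\to\partial^0J(x)$ as $t\downarrow0$.

The properties in the next lemma are familiar from work on sufficient conditions: see [14] for (a), and [4, 5] for the others when $J$ is one-homogeneous. Here we need them as consequences of causality.

**Lemma 2.1.** *Let $J:\mathbb R^n\to\mathbb R$ be convex and causal, and let $v=\partial^0J(x)$.*

*(a) $\partial J(x)\subset\partial J(T_tx)$ for all $t\ge0$.*

*(b) The path $t\mapsto T_tx$ is piecewise linear with at most $n$ breakpoints. If $J$ has a minimizer, the path reaches one in finite time.*

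*(c) For some $\delta>0$, $v\in\partial J(x+tv)$ for all $t\ge-\delta$. In particular, $J$ is affine on this half-line.*

*(d) $\langle p,v\rangle\le\|v\|^2$ for every subgradient $p$ of $J$ at any point.*

*Proof.* (a) Let $p\in\partial J(x)$ and $y=T_tx$. Since $x=T_s(x+sp)$, causality gives $y=T_{s+t}(x+sp)$. Thus $(x+sp-y)/(s+t)\in\partial J(y)$. Let $s\to\infty$.

(b) By (a), $\langle p,x-T_tx\rangle=J(x)-J(T_tx)$ has the same value for all $p\in\partial J(x)$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle p,v\rangle=\|v\|^2$.

Put $v(t)=\partial^0J(T_tx)$. Applying the last identity at $T_tx$ and using (a), we get

$$\langle v(s),v(t)\rangle=\|v(t)\|^2\qquad(s\le t).$$

Increments of $v(\cdot)$ over non-overlapping intervals are therefore orthogonal, so $v(\cdot)$ changes at most $n$ times. The path is Lipschitz with right derivative $-v(t)$, so it is piecewise linear. If $J$ has a minimizer, the path is bounded and its last velocity is zero.

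(c) For small $t>0$ we have $T_tx=x-tv$, and (a) gives $v\in\partial J(x-tv)$. Now let $s>0$ and start the path at $x+sv$. It reaches $x$ at time $s$. Let $\Delta_j$ be the decrements of the least-norm subgradient at its breakpoints $t_j\in(0,s]$. Integrating along the path gives $sv=sv+\sum_jt_j\Delta_j$. The $\Delta_j$ are orthogonal, so there are none. Hence $v\in\partial J(x+sv)$.

(d) If $p\in\partial J(y)$, then $\langle v-p,x+tv-y\rangle\ge0$ for $t\ge0$ by (c). Let $t\to\infty$. ∎

**Lemma 2.2.** *For causal $J$, the nonzero vectors $\partial^0J(x)$ have norms bounded above and bounded away from zero. Consequently $J$ is Lipschitz, and $J$ is constant near every point $x$ with $\partial J(x)=\{0\}$.*

*Proof.* Otherwise, compactness of the sphere gives two such vectors $v,v'$ at an angle below $\pi/3$ with $\|v'\|>2\|v\|$. This contradicts Lemma 2.1(d). Near a point with $\partial J(x)=\{0\}$ all subgradients are small, so the least-norm ones vanish. ∎

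### 2.2. Non-periodic Backgrounds.

Suppose that $J_M$, or $J_M^\square$, is causal for infinitely many $M$. By Lemma 2.2 these functions are Lipschitz. Each of their terms has an affine minorant, so $\varphi$ grows at most linearly and is Lipschitz too.

Let $K\subset\mathbb R^B$ be the closed convex hull of all subgradients of $\varphi$, and let $V=\operatorname{span}(K-K)$. The set $K$ is compact, and its elements have sum zero. Its support function $h_K$ is the recession function of $\varphi$. Adding to $\xi$ a vector orthogonal to $V$ does not change $\partial\varphi(\xi)$.

Call $x:\mathbb Z^d\to\mathbb R$ an *$N$-background* if $z\mapsto\langle x,\tau_zq\rangle$ is $N$-periodic for every $q\in V$. For example, linear functions are $1$-backgrounds. For an $N$-background $x$, put

$$J_{N,x}(u)=\sum_{z\in Q_N}\varphi(x_z+u_z),\qquad u\in X_N.$$

A *selection* is a family $\mathbf q=(q_z)_{z\in\mathbb Z^d}$ in $K$. Its *velocity* is $v[\mathbf q]=\sum_z\tau_zq_z$. Constant selections have velocity zero. The sum rule gives

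$$\partial J_{N,x}(u)=\{v[\mathbf q]:\ \mathbf q\text{ is }N\text{-periodic and }q_z\in\partial\varphi(x_z+u_z)\text{ for all }z\}.\tag{2.1}$$

Two observations let us pass from $J_{N,x}$ to single windows. First, if a sum of convex functions is affine on a convex set, so is each term. Second,

$$\partial J_{N,x}(u)\subset\partial J_{N,x}(u')\quad\Longrightarrow\quad\partial\varphi(x_z+u_z)\subset\partial\varphi(x_z+u'_z)\ \text{ for all }z.\tag{2.2}$$

Indeed, for any selection in (2.1), the subgradient inequalities for the windows add up to an equality. Each of them is then an equality.

**Lemma 2.3.** *Under the assumption above, $J_{N,x}$ is causal for every $N$ and every $N$-background $x$. In particular, every $J_N$ is causal.*

*Proof.* Let $S_\lambda$ be the denoising map of $J_{N,x}$, and $T_\lambda$ that of the causal model on $Q_M$. Let $f\in X_N$ and $u=S_\lambda f$. Then $f-u=\lambda v[\mathbf q]$, with $\mathbf q$ as in (2.1).

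The model on $Q_M$ has a subgradient at $(x+u)|_{Q_M}$ that agrees with $v[\mathbf q]$ except at $O(M^{d-1})$ pixels near the boundary. Both are bounded independently of $M$, because $K$ is bounded. So $(x+u)|_{Q_M}$ is the exact solution for data that differ from $(x+f)|_{Q_M}$ by $O(M^{d-1})$ in squared norm. Nonexpansiveness gives

$$\big\|T_\lambda\big((x+f)|_{Q_M}\big)-(x+S_\lambda f)|_{Q_M}\big\|^2=O(M^{d-1}).$$

Use this three times, together with $T_{s+t}=T_tT_s$. The periodic function $S_{s+t}f-S_tS_sf$ then has squared norm $O(M^{d-1})$ on $Q_M$ for infinitely many $M$. Hence it is zero. ∎

From now on we call $\varphi$ *causal* if every $J_N$ is causal. We call a compact convex set of zero-sum vectors in $\mathbb R^B$ *causal* if its support function is. Reflecting such a set in the origin, or translating it by a zero-sum vector, preserves causality.

**Lemma 2.4.** *If $\varphi$ is causal, then $K$ is causal, and so is $\partial\varphi(x_0)$ for every $1$-background $x$.*

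*Proof.* If $J$ is causal, so is $u\mapsto(J(\varepsilon u)-J(0))/\varepsilon$, whose denoising map is $f\mapsto T_{\varepsilon\lambda}(\varepsilon f)/\varepsilon$. Pointwise convergence of convex functions to a finite limit implies convergence of their denoising maps, so it preserves causality. Take $J=J_N$ and $\varepsilon\to\infty$ for the first claim. Take $J=J_{N,x}$ and $\varepsilon\to0$ for the second. ∎

**Lemma 2.5.** *Let $\varphi$ be causal and let $x,w:\mathbb Z^d\to\mathbb R$. Suppose that, for each $z$, the functional $\langle w_z,\cdot\rangle$ has a unique maximizer $q_z$ on $\partial\varphi(x_z)$. Put $v=v[\mathbf q]$. Then $q_z$ maximizes $\langle v_z,\cdot\rangle$ on all of $K$, for each $z$.*

*Proof.* It suffices to treat $z=0$, which involves only the windows that meet $B$. For large $N$, choose $x',w'\in X_N$ that agree with $x,w$ on those windows. Choose $e^j\to0$ such that $J_N$ is differentiable at $u^j=x'+(w'+e^j)/j$. Write its gradient as $v^j=v[\mathbf q^j]$, as in (2.1).

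By Lemma 2.1(c), $t\mapsto\varphi(u^j_0+tv^j_0)$ is affine on a half-line $t\ge-\delta_j$. Its slopes at $0$ and at $\infty$ agree, so $\langle v^j_0,q^j_0\rangle=h_K(v^j_0)$.

For the windows meeting $B$, every cluster point of $q^j_z$ lies in $\partial\varphi(x_z)$. Monotonicity gives $\langle q^j_z-q,w_z+e^j_z\rangle\ge0$ for all $q\in\partial\varphi(x_z)$. Hence $q^j_z\to q_z$, and in the limit $\langle v_0,q_0\rangle=h_K(v_0)$. ∎

## 3. Construction of the Direction.

In §3, §4 and §5.1, $K$ is a causal set with more than one point, and $\varphi=h_K$. The first moment of $q\in\mathcal F$ is $m(q)=\sum_iq(i)\,i\in\mathbb R^d$. On zero-sum filters it is invariant under translation.

**Lemma 3.1.** *A Markov filter $a$ has $m(a)\ne0$ and is supported on a line parallel to $m(a)$.*

*Proof.* Put $G(k)=\langle a,\tau_ka\rangle$. Since $\sum a=0$, we have $\sum_kG(k)=0$ and

$$\sum_kG(k)(\nu\cdot k)^2=-2\,(\nu\cdot m(a))^2\qquad(\nu\in\mathbb R^d).$$

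Every term on the left is nonpositive. Since $G(0)>0$, some $G(k)$ is negative, so $m(a)\ne0$. Taking $\nu\perp m(a)$ shows that $G$ is supported on $\mathbb Rm(a)$.

The convex hull of the support of a convolution is the sum of the convex hulls of the supports. Thus $\operatorname{supp}a-\operatorname{supp}a\subset\mathbb Rm(a)$. ∎

### 3.1. Elementary Filters.

Call $K$ *grounded* if $0\in K$ and some $1$-background $x^\circ$ satisfies $\langle x^\circ,q\rangle<0$ for all $q\in K\setminus\{0\}$. For nonzero $g\in\mathcal F$, define the finite set

$$Z(g)=\{z:\ tg\in\tau_zK\text{ for some }t>0\}.$$

We call $g$ *elementary* for $K$ if $Z(g)\neq\emptyset$ and

$$\langle g,\tau_zq\rangle\le0\qquad\text{for all }q\in K,\ z\notin Z(g).\tag{3.1}$$

Translates and positive multiples of elementary filters are elementary, and $Z(\tau_kg)=Z(g)+k$.

**Lemma 3.2.** *Let $K$ be grounded. Let $h$ be a periodic function with $\langle h,q\rangle>0$ for some $q\in K$. Then $\langle h,g\rangle>0$ for some elementary $g$. In particular, elementary filters exist.*

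*Proof.* Let $N$ be a multiple of the period of $h$ that exceeds twice the $\ell^\infty$ diameter of $B$. Put $J=J_{N,x^\circ}$. Then $J\ge0$, $J(0)=0$ and $\partial J(0)=\{0\}$. By Lemma 2.2, the closed convex set $C=\{J=0\}$ has $0$ in its interior. For large $t$ it does not contain $th$.

A closed convex set with interior is the intersection of its supporting half-spaces at those boundary points where the normal direction is unique [9, Theorem 18.8]. So there is such a point $u\in\partial C$ whose outer normal has positive inner product with $h$. The set $\partial J(u)$ contains $0$ and lies in the normal ray. By Lemma 2.2 it is not $\{0\}$. Hence

$$\partial J(u)=[0,\gamma]\qquad\text{with}\qquad\langle h,\gamma\rangle>0.$$

Let $x=x^\circ+u$, and let $\operatorname{per}:\mathcal F\to X_N$ denote periodization. By (2.1), $[0,\gamma]$ is the sum over $z\in Q_N$ of the sets $\operatorname{per}(\tau_z\partial\varphi(x_z))$. Each of these contains $0$, and $\operatorname{per}$ is injective on each window. Therefore

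$$\partial\varphi(x_z)=[0,q_z],\qquad\operatorname{per}(\tau_zq_z)=t_z\gamma,\qquad t_z\ge0,\qquad\sum_{z\in Q_N}t_z=1.$$

Apply Lemma 2.5 with $w=\gamma$. Since $v[\mathbf q]=\gamma$, we get $\langle\gamma_z,q\rangle\le0$ for all $q\in K$ whenever $t_z=0$.

Choose $z_0$ with $t_{z_0}>0$, and put $g=\tau_{z_0}q_{z_0}/t_{z_0}$. Then $z_0\in Z(g)$, $\operatorname{per}g=\gamma$ and $\langle h,g\rangle>0$.

Let $z\notin Z(g)$. If $z+B$ misses the support of $g$, then (3.1) is trivial. Otherwise, $\operatorname{per}$ is injective on functions supported in $(z+B)\cup(z_0+B)$, and $\gamma=g$ on that set. Then $\tau_zq_z=t_zg$, which forces $t_z=0$. This gives (3.1). ∎

**Lemma 3.3.** *Let $K$ be grounded. Its elementary filters are Markov filters, and they are supported on parallel lines.*

*Proof.* Let $g,g'$ be elementary with $Z(g)\ne Z(g')$, say $z\in Z(g')\setminus Z(g)$. A positive multiple of $g'$ lies in $\tau_zK$, so (3.1) gives $\langle g,g'\rangle\le0$.

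The translates of a finite nonempty set are all different. Hence $\langle g,\tau_kg\rangle\le0$ for $k\ne0$, and $g$ is a Markov filter. For the same reason, any two elementary filters satisfy $\langle g,\tau_kg'\rangle>0$ for at most one $k$.

Suppose that the lines carrying $g$ and $g'$ are not parallel. Then the supports of $g$ and $\tau_kg'$ share at most one point. Aligning a positive entry of $g'$ with a positive entry of $g$ gives a positive inner product. So does aligning two negative entries. These two shifts differ, because the lines are not parallel. This is a contradiction. ∎

### 3.2. Normalization.

**Proposition 3.4.** *After a translation of $K$ and a unimodular change of lattice coordinates, the following hold.*

*(a) Every $q\in V$ sums to zero along each line parallel to $e_1$.*

*(b) $K$ contains $0$ and a point $\bar q$ with $m_1(\bar q)\ne0$, and the functional $\mu(q)=m_1(q)/m_1(\bar q)$ satisfies $0<\mu<1$ on $K\setminus\{0,\bar q\}$.*

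*Proof.* **Step 1. The map $m$ is nonconstant on every causal set with more than one point.**

We use induction on $\dim K$. Let $\pi$ be a polynomial of least degree that does not annihilate $V$. Translating $\pi$ changes it by terms of lower degree, so $\pi$ is a $1$-background. The face $K'$ on which $\langle\pi,\cdot\rangle$ is maximal is a proper face of $K$, and it is causal by Lemma 2.4.

If $K'$ has more than one point, the induction hypothesis applies. Otherwise, translate $K$ so that $K'=\{0\}$. Then $K$ is grounded and has an elementary filter. By Lemmas 3.1 and 3.3, that filter has nonzero first moment, and so does some element of $K$.

**Step 2. The direction.**

Choose $\nu\in\mathbb R^d$ that exposes a single point of $m(K)$. The face of $K$ exposed by the linear function $i\mapsto\nu\cdot i$ is causal, and $m$ is constant on it. By Step 1 it is a point, which we move to $0$. Now $K$ is grounded. Choose lattice coordinates in which its elementary filters lie on lines parallel to $e_1$.

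A periodic function $h$ that is constant along these lines annihilates all elementary filters. Lemma 3.2, applied to $\pm h$, shows that $h$ annihilates $K$. This proves (a).

It follows that $m(K)$ is a nondegenerate segment on the first axis, with $0$ as an endpoint. The face over the other endpoint is also exposed by a linear function. By Step 1 it is a single point $\bar q$. ∎

We keep this normalization through §5.1. The set $\tilde K=\bar q-K$ is causal and satisfies (a) and (b) with the same $V$, $\bar q$ and $\mu$. Both $K$ and $\tilde K$ are grounded.

## 4. Decomposition of Signals.

### 4.1. Responses.

Since $K\subset V$, we may regard $\varphi$ as a function on $V^*$, namely $\varphi(\omega)=\max_K\omega\ge0$. The function $t\mapsto\varphi(t\omega)$ is affine near $0$ only if $\omega=0$.

The *response* of $x:\mathbb Z^d\to\mathbb R$ is the family $Rx$ in $V^*$ given by

$$(Rx)_z(q)=\langle x,\tau_zq\rangle.$$

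A response $\eta$ is *decreasing* if $0$ maximizes every $\eta_z$ on $K$. It is *increasing* if $\bar q$ does. Thus $\eta$ is increasing for $K$ exactly when $-\eta$ is decreasing for $\tilde K$. For one-dimensional TV, the response is the sequence of differences, and these words have their usual meaning.

Distances on $\mathbb Z^d$ are measured in the $\ell^\infty$ norm.

**Lemma 4.1.** *A locally finite sum of responses is a response. Moreover, there is a number $\rho$ with the following property. If the support of a response is the union of two sets at distance greater than $\rho$, then its restriction to either set, extended by zero, is a response.*

*Proof.* Under convolution, $\mathcal F$ is the ring of Laurent polynomials in $d$ variables. The linear functionals on $\mathcal F$ are the functions $x:\mathbb Z^d\to\mathbb R$. Let $q^1,\dots,q^n$ be a basis of $V$. A family $\eta$ is a response exactly when the assignment $\tau_zq^j\mapsto\eta_z(q^j)$ respects every relation

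$$\sum_js_j*q^j=0,\qquad s_j\in\mathcal F.$$

Each relation is a linear condition involving finitely many $z$. This proves the first claim.

The relations form a submodule of $\mathcal F^n$. It is finitely generated, because $\mathcal F$ is Noetherian. It therefore suffices to check the translates of finitely many relations. Let $\rho$ bound the diameters of their supports. ∎

Define the *height* of a finitely supported response by $\operatorname{ht}(\eta)=\sum_z\eta_z(\bar q)$. For an $N$-periodic response, sums over $z$ are taken over $Q_N$. Then $\operatorname{ht}(Ru)=0$ for $u\in X_N$.

**Lemma 4.2.** *If $\eta$ is a finitely supported or periodic response, then $\sum_z\eta_z=\operatorname{ht}(\eta)\,\mu$. If $\eta$ is also nonzero and decreasing, then $\operatorname{ht}(\eta)<0$.*

*Proof.* Summing translates of $\eta$ gives a response with the constant value $\omega=\sum_z\eta_z$. By Proposition 3.4(a), each $q\in V$ factors as $q=(\delta_{e_1}-\delta_0)*q'$, with $\sum q'=m_1(q)$. Factor $\bar q$ in the same way. The relation $\bar q'*q=q'*\bar q$ gives

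$$m_1(\bar q)\,\omega(q)=m_1(q)\,\omega(\bar q),$$

which is the first claim.

A decreasing response has height at most $0$. If its height is $0$, then for each $q\in K$ the nonpositive numbers $\eta_z(q)$ sum to zero. Hence $\eta=0$. ∎

### 4.2. Monotone Edges.

Fix $r\ge1$ with $B\subset[-r,r]^d$. Let $|s|_N$ be the distance from $s$ to $N\mathbb Z$. For an $N$-periodic response $\eta$ and an $N$-periodic selection $\mathbf q$, write $\langle\eta,\mathbf q\rangle=\sum_{z\in Q_N}\eta_z(q_z)$.

**Lemma 4.3.** *For each $N$ there are $N$-periodic decreasing responses $\alpha^s$, indexed by $s\in\mathbb Z/N\mathbb Z$, with the following properties.*

*(a) $\alpha^s_z=0$ if $|z_1-s|_N>r$.*

*(b) $\sum_s\alpha^s_z=-\mu$ for every $z$.*

*(c) If $N$-periodic selections $\mathbf q,\mathbf q'$ have the same velocity, then $\langle\alpha^s,\mathbf q\rangle-\langle\alpha^s,\mathbf q'\rangle$ does not depend on $s$.*

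*Proof.* The staircase $x(i)=-\lfloor i_1/N\rfloor/m_1(\bar q)$ is an $N$-background. Its response vanishes for $|z_1|_N>r$. It differs by a periodic function from the linear function $-i_1/(Nm_1(\bar q))$, whose response is $-\mu/N$. Hence $\min J_{N,x}=0$.

By Lemma 2.1(b), the path of $J_{N,x}$ that starts at $0$ reaches a minimizer $u$. By symmetry and uniqueness, $u$ depends only on $i_1$. The response $\alpha^0=R(x+u)$ is decreasing.

Where $(Rx)_z=0$ we have $\partial\varphi(x_z)=K$. By Lemma 2.1(a) and (2.2), $\partial\varphi(x_z+u_z)=K$ there too, so $\alpha^0_z=0$.

Let $\alpha^s$ be the translate of $\alpha^0$ by $se_1$. Then (a) holds. Also,

$$\alpha^s=-\mu/N+R(\tau_{se_1}u')$$

for some $u'\in X_N$ that depends only on $i_1$. Statement (b) follows because $\sum_s\tau_{se_1}u'$ is constant. Statement (c) follows because $\langle Rw,\mathbf q\rangle=\langle w,v[\mathbf q]\rangle$ for $w\in X_N$. ∎

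Apply the lemma to $\tilde K$ and change signs. This gives increasing responses $\beta^s$ that satisfy (a) and (c), with $\sum_s\beta^s_z=\mu$.

### 4.3. Atoms.

A nonzero finitely supported response $\eta$ is an *atom* if the following holds: whenever $w$ is a response such that every function $t\mapsto\varphi(\eta_z+tw_z)$ is affine near $0$, then $w$ is a multiple of $\eta$.

**Lemma 4.4.** *Every atom is increasing or decreasing.*

*Proof.* Replacing $(K,\eta)$ by $(\tilde K,-\eta)$ if necessary, assume $\operatorname{ht}(\eta)\le0$. We show that $\eta$ is decreasing.

Let $\eta$ be supported in $[-n,n]^d$. Put $L=n+r+\rho+1$, take $N>10L$, and let $\eta^N$ be the $N$-periodization of $\eta$. Call $s$ *distant* if $|s|_N\ge L$.

Call an $N$-periodic selection *optimal* if $q_z$ maximizes $\eta^N_z$ on $K$ for every $z$. The velocities of the optimal selections form a compact convex set. Let $v^*$ be its element of least norm.

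**Step 1. For each distant $s$, some optimal selection $\mathbf q^s$ has velocity $v^*$ and satisfies $\langle\alpha^s,\mathbf q^s\rangle=0$. Moreover, $v^*=0$ unless $\operatorname{ht}(\eta)=0$.**

Choose $x$ with $Rx=\eta^N+\alpha^s$. Write $v=\partial^0J_{N,x}(0)=v[\mathbf q^s]$, as in (2.1). The supports of $\eta^N$ and $\alpha^s$ are disjoint. Hence $\mathbf q^s$ is optimal and $\langle\alpha^s,\mathbf q^s\rangle=0$. By Lemma 2.1(c), each function

$$t\mapsto\varphi\big((Rx)_z+t(Rv)_z\big)\tag{4.1}$$

is affine for $t\ge-\delta$. In particular, $Rv$ vanishes wherever $Rx$ does.

By Lemma 4.1, the restriction of $Rv$ to the support of $\eta$ is a response. Since $\eta$ is an atom, this restriction equals $\kappa\eta$ for some $\kappa$. We have $\kappa\ge0$, since otherwise (4.1) would have a corner at $t=-1/\kappa$.

The remainder $w=Rv-\kappa\eta^N$ is supported in the support of $\alpha^s$. There, (4.1) is affine, nonnegative, and zero at the interior point $t=0$. So it vanishes identically. Dividing by $t$ and letting $t\to\infty$ shows that $w$ is decreasing. Now

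$$0=\operatorname{ht}(Rv)=\kappa\operatorname{ht}(\eta)+\operatorname{ht}(w),$$

and both terms on the right are nonpositive. By Lemma 4.2, $w=0$ and $\kappa\operatorname{ht}(\eta)=0$.

Thus $Rv=\kappa\eta^N$. Every optimal selection $\mathbf q'$ therefore satisfies

$$\langle v,v[\mathbf q']\rangle=\kappa\sum_z\varphi(\eta_z)=\|v\|^2,$$

where the last equality is the case $\mathbf q'=\mathbf q^s$. This proves $v=v^*$. If $\operatorname{ht}(\eta)\ne0$, then $\kappa=0$ and $v^*=0$.

**Step 2. Moving the edge.**

Fix one of the selections $\mathbf q^s$ and call it $\mathbf q$. For each distant $s$, the nonpositive function $s'\mapsto\langle\alpha^{s'},\mathbf q^s\rangle$ attains its maximum, zero, at $s'=s$. By Lemma 4.3(c), these functions differ from one another by constants. Since they have the same maximum, they coincide. Hence

$$\langle\alpha^s,\mathbf q\rangle=0\qquad\text{for every distant }s.\tag{4.2}$$

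**Step 3. We have $v^*=0$.**

By Step 1 we may assume $\operatorname{ht}(\eta)=0$. Steps 1 and 2 then apply also to $(\tilde K,-\eta)$. Its optimal selections are the families $(\bar q-q'_z)$ with $\mathbf q'$ optimal for $(K,\eta)$, and its least-norm velocity is $-v^*$. Together with property (c) of $\beta^s$, this shows that

$$s\mapsto\langle\beta^s,\mathbf q\rangle\quad\text{attains its maximum at every distant }s.\tag{4.3}$$

Let $|z_1|_N\ge L+r$. Every $s$ with $\alpha^s_z\ne0$ is then distant. All terms of the sum in (4.2) are nonpositive, so $\alpha^s_z(q_z)=0$ for every $s$. Summing over $s$ gives $\mu(q_z)=0$, and so $q_z=0$.

It follows that $\langle\beta^s,\mathbf q\rangle=0$ when $|s|_N\ge L+2r$, and such $s$ exist. By (4.3), $\langle\beta^s,\mathbf q\rangle\le0$ for all $s$. Summing over $s$ gives $\sum_{z\in Q_N}\mu(q_z)\le0$. Hence $\mathbf q=0$ and $v^*=0$.

**Step 4. Conclusion.**

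The selection $\mathbf q$ has the same velocity as the zero selection. By Lemma 4.3(c) and (4.2), $\langle\alpha^s,\mathbf q\rangle=0$ for all $s$. Summing over $s$ gives $\sum_{z\in Q_N}\mu(q_z)=0$, so $\mathbf q=0$. The zero selection is therefore optimal, which means that $\eta$ is decreasing. ∎

For TV, the next statement is the Jordan decomposition.

**Proposition 4.5.** *Every finitely supported response can be written as $\eta=\eta^++\eta^-$, where $\eta^+$ is increasing, $\eta^-$ is decreasing, both are finitely supported, and*

$$\varphi(\eta_z)=\varphi(\eta^+_z)=\eta^+_z(\bar q)\qquad\text{for all }z.\tag{4.4}$$

*Proof.* Let $\mathcal C$ be the set of responses $w$ such that, for each $z$, every maximizer of $\eta_z$ on $K$ also maximizes $w_z$. Its elements vanish outside the support of $\eta$. So $\mathcal C$ is a finite-dimensional closed convex cone, and it contains $\eta$. If $\pm w\in\mathcal C$, then every $w_z$ is constant on $K$, so $w=0$. Hence $\mathcal C$ is generated by its extreme rays.

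Let $w$ generate an extreme ray. Suppose that $w'$ is a response such that every $\varphi(w_z+tw'_z)$ is affine near $t=0$. Then $w'$ vanishes outside the support of $w$. If $q$ maximizes $w_z$, the affine function $w_z(q)+tw'_z(q)$ touches $\varphi(w_z+tw'_z)$ from below at $t=0$, so the two agree near $0$. Thus $w\pm tw'\in\mathcal C$ for small $t$, and $w'$ is a multiple of $w$. So $w$ is an atom.

Write $\eta$ as a sum of atoms in $\mathcal C$, and group them according to Lemma 4.4. Evaluating $\eta_z=\eta^+_z+\eta^-_z$ at a maximizer of $\eta_z$ gives (4.4). ∎

## 5. Identification of the Regularizer.

### 5.1. The Homogeneous Case.

Inequalities between elements of $\mathcal F$ are understood coefficientwise.

**Proposition 5.1.** *Up to translation, every causal set with more than one point has the form*

$$K=\{p*g:\ 0\le p\le c\},\tag{5.1}$$

*where $g$ is a Markov filter and $c\in\mathcal F$ is nonnegative with sum $1$.*

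*Proof.* Normalize $K$ as in Proposition 3.4. Let $g$ be elementary for $K$, and let $\tilde g$ be elementary for $\tilde K$. They are positive multiples of translates of elements of $K$ and $\tilde K$, respectively. Hence

$$\begin{aligned}Rx\text{ decreasing}&\ \Longrightarrow\ \langle x,\tau_kg\rangle\le0\text{ for all }k,\\ Rx\text{ increasing}&\ \Longrightarrow\ \langle x,\tau_k\tilde g\rangle\ge0\text{ for all }k.\end{aligned}\tag{5.2}$$

For $y:\mathbb Z^d\to\mathbb R$ and $q\in\mathcal F$, define $[y,q](k)=\langle y,\tau_{-k}q\rangle$. This is the convolution of $q$ with the reflection of $y$, so

$$[y,q]*q'=[y,q*q']=[y,q']*q.\tag{5.3}$$

If $Ry$ is finitely supported and $q$ is a translate of an element of $V$, then $[y,q]\in\mathcal F$.

**Step 1. A dual filter for $g$.**

Apply Proposition 4.5 to $Rg$, and let $Ry$ be the increasing part. By (3.1) and (4.4), $\langle y,\tau_zq\rangle\le0$ for $q\in K$ and $z\notin Z(g)$. For $k\neq0$, the set $Z(\tau_kg)\setminus Z(g)$ is nonempty, so $\langle y,\tau_kg\rangle\le0$. Since $R(g-y)$ is decreasing, $\langle y,g\rangle\ge\|g\|^2>0$.

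After rescaling $y$, we have the identity of Laurent polynomials

$$[y,g]=1-P,$$

where $P\ge0$ has no constant term. By Lemma 4.2, the coefficients of $1-P$ sum to $\operatorname{ht}(Ry)\,\mu(g)$. This is positive, because $Ry$ is nonzero and increasing.

The same argument for $\tilde K$ gives $\tilde y$ and $\tilde P$ with $[\tilde y,\tilde g]=1-\tilde P$. The response $R\tilde y$ is increasing for $\tilde K$, which means that $-R\tilde y$ is decreasing for $K$.

**Step 2. We have $P=0$, and $\tilde g$ is a positive multiple of a translate of $g$.**

By (5.2), $U=[y,\tilde g]$ and $\tilde U=[\tilde y,g]$ have nonnegative coefficients. By (5.3),

$$(1-P)\,\tilde g=Ug,\qquad(1-\tilde P)\,g=\tilde U\tilde g.$$

The ring $\mathcal F$ is an integral domain, so

$$(1-P)(1-\tilde P)=U\tilde U\ne0.$$

Evaluate this identity on $(0,\infty)^d$. The right side is positive, so $1-P$ has no zero there. It is positive at $(1,\dots,1)$, and hence $P<1$ throughout. Every nonconstant monomial is unbounded on $(0,\infty)^d$, so $P=0$. Likewise $\tilde P=0$.

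Thus $U\tilde U=1$. So $U$ and $\tilde U$ are monomials with positive coefficients, and $\tilde g=Ug$.

**Step 3. The support function.**

Since $[y,g]=1$, (5.3) gives $q=[y,q]*g$ for all $q\in V$. Put $c=[y,\bar q]$. For $q\in K$ we have $[y,q]\le c$, because $Ry$ is increasing. Also $\tilde U*[y,q]=[\tilde y,q]\ge0$, so $[y,q]\ge0$. For $x\in\mathcal F$ it follows that

$$h_K(x_0)\le\sum_kc(k)\max\{\langle x,\tau_kg\rangle,0\}.\tag{5.4}$$

Conversely, let $Rx^+$ be the increasing part of $Rx$. By (5.2) and Step 2,

$$\langle x^+,\tau_kg\rangle\ge\max\{\langle x,\tau_kg\rangle,0\}.$$

By (4.4),

$$h_K(x_0)=\langle x^+,\bar q\rangle=\sum_kc(k)\langle x^+,\tau_kg\rangle.$$

So (5.4) is an equality, which proves (5.1). Rescale $g$ and $c$ so that $\sum c=1$. The filter $g$ is Markov by Lemma 3.3. Undoing the change of lattice coordinates preserves the form (5.1). ∎

### 5.2. General Convex Regularizers.

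**Proposition 5.2.** *Every causal $\varphi$ satisfies statement (iii) of Theorem 1.1.*

*Proof.* Let $K$ be as in §2.2. If $K$ is a point, then $\varphi$ is affine. Otherwise, by Lemma 2.4 and Proposition 5.1, we may subtract a linear function from $\varphi$ so that $K$ has the form (5.1).

Since $m(g)\ne0$, there is a linear function $x^1$ with $\langle x^1,\tau_kg\rangle=1$ for all $k$. For $b\in\mathbb R$, put $x^b=bx^1$ and $K_b=\partial\varphi(x^b_0)\subset K$.

**Step 1. Some $K_b$ has more than one point.**

If $K_b$ is a point, then $\partial J_{N,x^b}(0)=\{0\}$. By Lemma 2.2, $J_{N,x^b}$ is constant near $0$. Taking $N$ large shows that $\varphi$ is affine near $x^b_0$.

If this held for every $b$, the function $b\mapsto\varphi(x^b_0)$ would be affine. But by (5.1), its slopes at $-\infty$ and $+\infty$ are $0$ and $1$.

**Step 2. For this $b$, we have $K_b=K$.**

By Lemma 2.4 and Proposition 5.1,

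$$K_b=\{q^\circ+p*g':\ 0\le p\le c'\},$$

where $g'$ is a Markov filter and $\sum c'=1$. Since $K_b\subset K$, we can write $q^\circ=p^\circ*g$ and $g'=h*g$, with $p^\circ,h\in\mathcal F$ and $p^\circ\ge0$.

We have $\sum h\ne0$, because $m(g')=(\sum h)\,m(g)$. Replacing $(q^\circ,g')$ by $(q^\circ+c'*g',-g')$ if necessary, assume $\sum h>0$. Put $\theta=\sum p^\circ\ge0$. Since $q^\circ+c'*g'\in K$,

$$\theta+\sum h\le1.\tag{5.5}$$

The translates of $g'$ are linearly independent. So there is $w:\mathbb Z^d\to\mathbb R$ with $\langle w,g'\rangle=1$ and $\langle w,\tau_kg'\rangle=-1$ for $k\ne0$. The unique maximizer of $\langle w_z,\cdot\rangle$ on $K_b$ is

$$q_z=q^\circ+c'(-z)\,\tau_{-z}g',$$

and $v[\mathbf q]=g'$. Write $\tau_zq_z=p_z*g$. Then $0\le p_z\le\tau_zc$ and $\sum_zp_z(k)=\theta+h(k)$.

Put $\sigma(k)=\langle g',\tau_kg\rangle$. Lemma 2.5 says that $p_z$ maximizes $\sum_kp(k)\sigma(k)$ over $0\le p\le\tau_zc$. Summing over $z$, we find

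$$\sigma(k)>0\ \Longrightarrow\ \theta+h(k)=1,\qquad\sigma(k)<0\ \Longrightarrow\ \theta+h(k)=0.\tag{5.6}$$

Now $\sigma=h*G$, where $G$ is the autocorrelation of $g$. The support of $G$ is symmetric and is not $\{0\}$. So the lexicographically largest point of $\operatorname{supp}\sigma$ lies outside $\operatorname{supp}h$. At that point (5.6) gives $\theta\in\{0,1\}$, and (5.5) then gives $\theta=0$. Thus $q^\circ=0$ and $h\ge0$.

The function $\sigma$ is nonzero and has sum zero, so $\sigma(k)>0$ for some $k$. By (5.6), $h(k)=1$, and by (5.5), $h=\delta_k$. The inclusion $K_b\subset K$ now says $\tau_kc'\le c$. Both sides have sum $1$, so $K_b=K$.

**Step 3. Conclusion.**

For all $\xi$,

$$h_{K_b}(\xi)\le\varphi(x^b_0+\xi)-\varphi(x^b_0)\le h_K(\xi).$$

Therefore

$$\varphi(\xi)=\text{const}+\sum_kc(k)\max\{\langle\xi,\tau_kg\rangle-b,0\}.$$

Since $\max\{t,0\}=(t+|t|)/2$, this is (1.3) with filter $g/2$ and offset $b/2$. ∎

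### 5.3. The Converse.

The next proposition is essentially known [5, 12]. We include a proof that covers the offset $b$. It follows the truncation argument of Briani, Chambolle, Novaga and Orlandi [3].

**Proposition 5.3.** *Suppose that $AA^T$ has nonpositive off-diagonal entries and nonnegative row sums. Then $J(u)=\|Au-b\|_1$ is causal for every vector $b$.*

*Proof.* By duality, $T_\lambda f=f-A^Tw$ for every minimizer $w$ of

$$E(w)=\tfrac12\|f-A^Tw\|^2+\langle b,w\rangle\qquad\text{subject to }\|w\|_\infty\le\lambda.$$

The form $\|A^Tw\|^2$ is a nonnegative combination of the squares $(w_i-w_j)^2$ and $w_i^2$. It does not increase when all coordinates are truncated to $[-t,t]$.

Let $w$ and $w'$ be minimizers for the parameters $s$ and $s+t$. Let $y$ be the truncation of $w'-w$ to $[-t,t]$, and put $e=(w'-w-y)/2$. A check of each coordinate gives $\|w+e\|_\infty\le s$. Then $w'-e=w+e+y$ satisfies $\|w'-e\|_\infty\le s+t$.

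The pair $(w+e,w'-e)$ has the same sum as $(w,w')$, and its difference is $y$. By the parallelogram law,

$$E(w+e)+E(w'-e)\le E(w)+E(w').$$

So both new vectors are minimizers. In particular, $y$ minimizes $E(w+e+\cdot)$ subject to $\|\cdot\|_\infty\le t$. This is the dual problem for the data $T_sf$ and the parameter $t$. Thus $T_tT_sf=T_{s+t}f$. ∎

*Proof of Theorem 1.1.* By Lemma 2.3, statement (i) implies (ii), and so does its free-boundary version. Proposition 5.2 gives (ii)⇒(iii).

Assume (iii). The linear part of $\ell$, or of $\varphi$ in the affine case, has sum zero by (1.1). So $J_N$ is constant or has the form (1.4). In the second case, $AA^T$ is convolution with the periodized autocorrelation of $a$. Its off-diagonal entries are nonpositive and its row sums are zero. Proposition 5.3 gives (ii), and hence (i). ∎

## 6. Consequences of the Classification.

**Corollary 6.1.** *Let $\varphi$ be causal. Then $T_\lambda$ acts separately on the lines of pixels in one lattice direction. If $d=2$ and every $J_N$ is invariant under a quarter turn, then $T_\lambda$ is the identity.*

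*Proof.* The first claim follows from (1.4) and Lemma 3.1.

For the second, suppose that $\varphi$ is not affine and that $a$ lies on a line of direction $e$. Then $J_N(h)=J_N(0)$ for every $h$ that is constant along $e$. By symmetry, the same holds for $h$ constant along the perpendicular direction. For large $N$, the indicator $h$ of a suitable perpendicular line meets the support of $a$ in exactly one pixel. Then $J_N(th)\to\infty$ as $t\to\infty$, which is a contradiction. ∎

**Corollary 6.2.** *Let $\varphi(\xi)=\sum_{j=1}^n\psi_j(\langle\xi,a_j\rangle)$, with nonzero zero-sum filters $a_j$ and convex non-affine potentials $\psi_j:\mathbb R\to\mathbb R$. If $\varphi$ is causal, then all the $a_j$ are multiples of translates of one Markov filter.*

*Proof.* Choose $t_j$ such that $\psi_j$ is not affine near $t_j$. Then $\varphi$ is not affine near any point of the hyperplane $\langle\xi,a_j\rangle=t_j$. So this hyperplane is one of the finitely many hyperplanes $\langle\xi,\tau_ka\rangle=b$ in (1.3). ∎

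**Corollary 6.3.** *Let $\varphi$ be causal and not affine. Suppose that, on every periodic grid, $T_\lambda$ preserves the pointwise order and satisfies $T_\lambda(-f)=-T_\lambda f$. Then there are $\kappa>0$ and a nonzero $k\in\mathbb Z^d$ such that*

$$J_N(u)=\text{const}+\kappa\sum_{z\in Q_N}|u(z+k)-u(z)|.$$

*Proof.* Take $N$ large, so that the periodized translates of $a$ are pairwise non-proportional. Choose $u\in X_N$ at which only the term $z=0$ of (1.4) vanishes. Let $p$ be the gradient of the sum of the other terms at $u$.

For $f$ near $u+\lambda p$, the image $T_\lambda f$ is the orthogonal projection of $f-\lambda p$ onto the hyperplane $\langle\cdot,a\rangle=b$. The Jacobian $I-aa^T/\|a\|^2$ must have nonnegative entries, so $a(i)a(j)\le0$ for $i\ne j$. Since $\sum a=0$, the filter is a translate of $\kappa(\delta_k-\delta_0)$.

Suppose $b\ne0$. After changing the signs of $a$ and $b$, assume $b>0$. The minimizers of $J_N$ are then the images with $\langle u,\tau_za\rangle\le b$ for all $z$. For large $N$, this set contains a sawtooth but not its negative. However, it is the set of fixed points of the odd map $T_\lambda$. Hence $b=0$. ∎

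**Examples.** The zero-sum filter $(1,\theta-1,-\theta)$ has autocorrelations $-(1-\theta)^2$ and $-\theta$ at lags $1$ and $2$. Its $\ell^1$ model is therefore causal exactly when $\theta\ge0$. The value $\theta=0$ gives TV, and $\theta=1$ gives the central difference. The value $\theta=-1$ gives second-order TV, which is not causal.

In general, the one-dimensional Markov filters are the real Fejér–Riesz factors of the nonzero trigonometric polynomials $\sum_{k\ge1}w_k(1-\cos k\omega)$ with $w_k\ge0$.

**Role of the hypotheses.** Proposition 5.3 gives other causal models when a structural assumption is removed.

- Without a fixed finite stencil, take $A$ to be the square root of the positive semidefinite grid Laplacian. This model is causal, preserves the mean, and has all the symmetries of the grid.
- Without translation invariance, take TV along a path that visits every pixel once.
- Without (1.1), take $A=I$, which gives soft thresholding.

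## 7. Future Directions.

### 7.1. Several Channels.

Theorem 1.1 concerns scalar images. Vector fields admit causal models that are not one-dimensional [3, 4]. Our proof uses the scalar setting in Lemma 3.1, in Lemma 3.3, and in the commutation identity (5.3). A classification for multichannel lattice data would need replacements for these steps.

### 7.2. Auxiliary Variables and Long-Range Filters.

A regularizer defined by minimizing over an auxiliary field, such as total generalized variation, need not have a finite stencil. Such models are not covered here. The square root of the Laplacian shows that long-range filters give additional causal models. We do not know whether every mean-preserving causal model with summable interactions is of the form (1.4) for a summable filter.

### 7.3. Approximate Marching.

A model (1.2) outside the list in Theorem 1.1 fails to be causal on every sufficiently large grid. The theorem does not measure the size of $T_{s+t}f-T_tT_sf$. It would be useful to know which two-dimensional stencils make this difference smallest.
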